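# Shallow Networks Simulate Deep ReLU Networks at Bounded Path-norm from Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The path-norm of the distance from initialization was recently shown to control the generalization of shallow neural networks. We ask which functions are cheap under this measure. The standard path-norm exhibits a depth separation: even $\max\{x_1,x_2,0\}$ is not a uniform limit of shallow ReLU networks with bounded path-norm. We show that this separation disappears when the path-norm is measured from a Gaussian initialization. For every non-affine Lipschitz activation, every deep ReLU network is approximated to arbitrary accuracy at bounded cost. In fixed dimension $d\geq 2$, a $1$-Lipschitz network with $T$ simplicial pieces costs $\widetilde O(T^{(d-1)/(d+1)})$, and the exponent is optimal for the usual activations. In the plane, the cost is at most a constant times the path-norm of the deep network, whatever its depth and size. This fails in every higher dimension. For classification by a deep ReLU network, the cost is polylogarithmic in the inverse margin, while the standard path-norm and the Frobenius distance must grow polynomially.

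## 1 Introduction

The capacity of an overparameterized network is usually measured by a norm of its weights. For shallow neural networks (SNNs), a basic choice is the standard path-norm $\kappa_s=\sum_j|v_j|\|w_j\|_2$ [19]. Since training often moves the weights only a little, another line of work measures the distance from initialization [3, 8, 13]. Lei and Xie [12] combined these ideas. They proved generalization bounds for general Lipschitz activations in terms of
$$\kappa=\sum_j|v_j|\,\|w_j-w_j^{(0)}\|_2,$$
and observed that $\kappa$ is much smaller than $\kappa_s$ on trained networks.

A norm-based bound is useful only for targets that can be fitted at small norm. For $\kappa_s$, these targets are well understood [9, 20, 21, 23], and they exclude very simple deep networks. Ongie et al. [20] found a ReLU network with two hidden layers on $\mathbb R^2$ that has infinite cost as an SNN. McCarty [15] proved that a piecewise linear function on $\mathbb R^d$ has finite cost only if it is already a finite SNN.

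To our knowledge, the targets that can be fitted at small $\kappa$ have not been studied. In particular, it is not known whether $\kappa$ is only a tighter way to account for the same functions. This leads to the following questions.

*Can an SNN simulate a deep ReLU network while its path-norm from initialization stays bounded? If so, how does the cost depend on the size of the deep network? Can it be bounded by the path-norm of the deep network alone?*

We answer these questions in every fixed dimension $d\geq2$. Our contributions are the following.

1. Every deep ReLU network has finite cost, for every non-affine Lipschitz activation of the SNN. For a $1$-Lipschitz target with $T$ pieces, the cost is $\widetilde O(T^{(d-1)/(d+1)})$, independently of the accuracy.
2. The exponent $(d-1)/(d+1)$ is optimal for ReLU and the other usual activations, already for targets with two hidden layers.
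3. For $d=2$, the cost is bounded by a constant times the path-norm of the deep network. For $d\geq3$ and the usual activations, it is not bounded by any function of that path-norm.
4. An SNN reproduces the decisions of a deep ReLU classifier at margin $\rho$ with $\kappa$ polylogarithmic in $1/\rho$. The standard path-norm must be of order at least $1/\rho$, and the Frobenius distance of order at least $1/\sqrt\rho$.

Section 2 discusses earlier work and Section 3 gives the setting. The results are stated in Section 4 and proved in Section 5. Section 6 lists the questions that remain.

## 2 Related Work

We group the related work into three topics.

**Initialization-dependent bounds.** Generalization bounds are known in terms of a mixed-norm distance [3] and the Frobenius distance [8, 13] from initialization. The path-norm of this distance was introduced in [12]. These works bound the complexity of a ball of networks, while we study which functions lie in the ball. Ji, Telgarsky and Xian [11] approximate functions near a random initialization by moving each neuron according to a transport map. We use their construction to pass from integrals to finite networks.

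**Representation cost and depth.** The function space of $\kappa_s$ was characterized in [23] for $d=1$ and in [20, 21] for general $d$. For univariate ReLU networks, depth enlarges the unit ball by at most a constant factor [18]. For $d\geq2$, depth can reduce an infinite cost to a finite one [15, 20]. A different kind of separation concerns exponential growth in $d$ [7, 10, 22]. Our constants depend on $d$, so our results do not affect those separations.

**Integral representations.** Mixtures of half-space indicators go back to Barron [2], and are compared with mixtures of ReLUs in [6]. Barron's Fourier condition is sufficient for finite mass, as is Sobolev smoothness of order $(d+1)/2$ [1, 14]. For $d\geq2$, neither condition allows a kink. We also use the ridgelet reconstruction formula [5, 24]. The products of a half-space indicator and an affine function in our lower bounds are known as gated ReLUs [16].

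## 3 Problem Setup

Fix $d\geq2$. Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin, and let $Q=[-2,2]^d$. Inputs lie in $B_1$, and we write $\bar x=(x,1)$ to include biases. For a Lipschitz activation $\gamma$ and an even width $m$, an SNN is
$$\Psi_W(x)=\sum_{j=1}^m v_j\gamma(w_j^\top\bar x),\qquad w_j\in\mathbb R^{d+1}.$$
We use the symmetric Gaussian initialization. For $j\leq m/2$, the vectors $w_j^{(0)}=w_{j+m/2}^{(0)}$ are independent with law $N(0,I_{d+1})$, and $v_j=-v_{j+m/2}=1/\sqrt m$. Thus $\Psi_{W^{(0)}}=0$. The top layer is frozen, and we write
$$\kappa(W)=\sum_{j=1}^m|v_j|\|w_j-w_j^{(0)}\|_2,\qquad \kappa_s(W)=\sum_{j=1}^m|v_j|\|w_j\|_2 .$$

**Remark 1 (Top layer).** Besides the term with $\kappa$, the bound of [12] has a term that pays for the choice of the top layer. Freezing that layer isolates the role of $\kappa$. We prove the Rademacher bound needed for this setting in Section 5.5.

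**Definition 1 (Representation cost).** For a continuous function $f$, let $\kappa^*(f)$ be the infimum of the numbers $K$ such that, for every $\epsilon>0$,
$$\lim_{m\to\infty}\Pr\Big\{\text{some }W\text{ satisfies }\kappa(W)\leq K\text{ and }\sup_{B_1}|\Psi_W-f|\leq\epsilon\Big\}=1 .$$

**Definition 2 (Size of a deep network).** A continuous function has *at most $T$ pieces* if $Q$ can be tiled by at most $T$ simplices on each of which it is affine. The *path-norm* of a feedforward ReLU network is the sum, over all paths from an input to the output, of the product of the absolute weights along the path. Biases count as edges from a constant input.

Every finite ReLU network has finitely many pieces.

We use the following notation. We write $A\lesssim B$ if $A\leq CB$, where $C$ depends only on $d$, $\gamma$ and fixed auxiliary functions. We set $\gamma'=0$ where $\gamma$ is not differentiable, and $\ell_r=\log(4/r)$. The mass $\|\nu\|$ of a signed measure is its total variation norm. A *kernel* is a smooth function $\psi$ supported in $B_{1/4}$, and $\psi_r(x)=r^{-d}\psi(x/r)$. We fix a radial kernel $\varphi\geq0$ with integral one. In convolutions, functions on $Q$ are extended by zero. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-i\xi^\top x}dx$.

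## 4 Main Results

### 4.1 Bounds on the Representation Cost

Our first theorem shows that every deep ReLU network has finite cost.

**Theorem 1 (Upper Bound).** *Let $\gamma$ be Lipschitz and not affine. Let $f$ be $L$-Lipschitz on $Q$, with $|f(0)|\leq L$ and at most $T$ pieces. Then*
$$\kappa^*(f)\lesssim L\,T^{\frac{d-1}{d+1}}\log^{d+2}(2T).$$
*If $\gamma$ is the ReLU, accuracy $\epsilon\in(0,L]$ is reached within this bound, with probability at least $1-\delta$, at a width polynomial in $L$, $T$, $1/\epsilon$ and $\log(1/\delta)$.*

The networks in the proof differ from the initialization only in their biases.

For lower bounds, we assume that $\gamma'$ agrees almost everywhere with a function of bounded variation on $\mathbb R$. We call such activations *regular*. Examples are the ReLU, sigmoid, tanh, softplus and GELU.

**Theorem 2 (Lower Bound).** *Let $\gamma$ be regular. For all sufficiently large $T$, there is a ReLU network $f$ with two hidden layers and at most $T$ pieces such that $f$ is $1$-Lipschitz on $Q$, $f(0)=0$, and*
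$$\kappa^*(f)\gtrsim T^{\frac{d-1}{d+1}} .$$

The number of pieces can be exponential in the depth. The next theorem determines when it can be replaced by a norm.

**Theorem 3 (Critical Dimension).**

*(a) Let $d=2$, and let $\gamma$ be Lipschitz and not affine. Every ReLU network $f$ with path-norm $P$ satisfies $\kappa^*(f)\lesssim P$, whatever its depth and width.*

*(b) Let $d\geq3$, and let $\gamma$ be regular. For every $K$, there is a ReLU network $f$ with two hidden layers and path-norm at most $1$ such that $\kappa^*(f)\geq K$. Its second hidden layer has a single neuron.*

**Remark 2 (Idea).** Moving the bias of a neuron by a small amount $t$ adds about $v_jt\,\gamma'(w_j^\top\bar x)$ to the output, at cost $|v_jt|$. A ReLU neuron therefore acts as a half-space indicator.

We write $f$ as a sum, over dyadic scales $r$, of $r$ times a smoothed gradient. The gradient is a combination of indicators of simplices. A smoothed simplex costs only a power of $\ell_r$, whatever its shape, so the factor $r$ makes the sum converge. Balancing this estimate against a Sobolev estimate gives the exponent in Theorem 1. In the plane, we show that the gradient of a convex function is close to an unexpectedly cheap combination of triangles.

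Both lower bounds use kinks along paraboloids, which a hyperplane can follow only near a point of tangency. The target in Theorem 2 is an oscillating function of a quadratic, as in [7, 10].

### 4.2 Classification and Generalization

Let $y:Q\to\{\pm1\}$ be constant on the interior of each of $T$ simplices that tile $Q$. Every classifier given by the sign of a ReLU network has this form. Let $\mathcal X_\rho$ be the set of $x\in B_1$ such that $y$ equals $y(x)$ almost everywhere within distance $\rho$ of $x$.

**Theorem 4 (Classification).** *Let $\gamma$ be the ReLU and $\rho,\delta\in(0,1)$.*

*(a) If $m$ exceeds a polynomial in $T$, $1/\rho$ and $\log(1/\delta)$, then with probability at least $1-\delta$ some $W$ satisfies $y\Psi_W\geq1$ on $\mathcal X_\rho$ and $\kappa(W)\lesssim T\log^{d+1}(4/\rho)$.*

*(b) Draw $x_1,\dots,x_n$ independently from a distribution on $B_1$ with $\Pr\{x\notin\mathcal X_t\}\leq Mt$ for all $t\in(0,1)$, where $M\geq1$. Let $m$ exceed a polynomial in $T,M,n,1/\delta$. With probability at least $1-3\delta$, the constraints $y(x_i)\Psi_W(x_i)\geq1$ are feasible, and every feasible $W$ of minimal $\kappa$ satisfies*
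$$\Pr_x\{y(x)\Psi_W(x)\leq0\}\lesssim \frac{T\log^{d+2}(4Mn/\delta)}{\sqrt n}.$$

*(c) Fix any width and any $x,x'\in B_1$ with $\|x-x'\|_2\leq\rho$. With probability at least $1-\delta$, every $W$ with $\Psi_W(x)-\Psi_W(x')\geq2$ satisfies*
$$\kappa_s(W)\geq2/\rho\qquad\text{and}\qquad\|W-W^{(0)}\|_F\gtrsim\sqrt{\delta/\rho}.$$

The assumption in (b) holds for every distribution with a bounded density.

### 4.3 Comparison with Existing Complexity Measures

The separations in [15, 20] are stated on all of $\mathbb R^d$. To compare on equal terms, we check that the ReLU separation persists on $B_1$. Let $f=\max\{x_1,x_2,0\}$, let $p_1=e_1$, $p_2=e_2$, $p_3=-e_1-e_2$, and put
$$\alpha_r(g)=\frac1r\sum_{i=1}^3\big(g(rp_i)-g(-rp_i)\big).$$
Then $\alpha_r(f)=1$. For a unit $g=(a^\top x+b)_+$, the value $\alpha_r(g)$ is a $3$-Lipschitz function of $b/r$. It vanishes at $b=0$ and for $|b|/r\geq\sqrt2\|a\|_2$. Its sum over $r=2^{-1},\dots,2^{-J}$ is therefore at most $9\|a\|_2$ in absolute value. Any SNN within $\epsilon$ of $f$ thus has $9\kappa_s\geq J-12\cdot2^J\epsilon$ for all $J$. This gives $\kappa_s\gtrsim\log(1/\epsilon)$ for small $\epsilon$.

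Theorem 4 shows that the gain also affects generalization bounds. Take $y=\operatorname{sgn}(x_1)$ and $x$ uniform on the segment $[-e_1,e_1]$. A typical sample contains opposite labels at distance $O(1/n)$. Part (c) then forces $\kappa_s\gtrsim n$ and $\|W-W^{(0)}\|_F\gtrsim\sqrt n$. A bound proportional to either quantity divided by $\sqrt n$ does not tend to zero, while the bound in (b) does. Table 1 collects the comparisons between the two path-norms.

| Quantity | Standard path-norm | Path-norm from initialization |
|---|---|---|
| Cost of $\max\{x_1,x_2,0\}$ at accuracy $\epsilon$ | $\Omega(\log(1/\epsilon))$ | $O(1)$ |
| Worst cost of a $1$-Lipschitz target with $T$ pieces | infinite | $\widetilde\Theta(T^{(d-1)/(d+1)})$ |
| Largest $d$ in which deep path-norm bounds the cost | $1$ | $2$ |
| Cost of a fixed nonconstant classifier at margin $\rho$ | $\Omega(1/\rho)$ | $O(\log^{d+1}(1/\rho))$ |

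*Table 1: The cost of simulating deep ReLU networks by ReLU SNNs.*

## 5 Proof of Main Results

### 5.1 Necessary Lemmas

The first lemma gives lower bounds on $\kappa$ from test measures. For a finite signed measure $\mu$ on $B_1$, define
$$D(\mu)=\sup_{w\in\mathbb R^{d+1}}\ \sup_{\|w'\|_2\leq1}\Big|\int_{\{w^\top\bar x>0\}}w'^\top\bar x\,d\mu(x)\Big| .$$

**Lemma 5.** *If $\gamma$ is regular, then $|\int\Psi_W\,d\mu|\lesssim\kappa(W)D(\mu)$ for every $m$ and $W$. Hence $|\int f\,d\mu|\lesssim\kappa^*(f)D(\mu)$ whenever $\kappa^*(f)$ is finite.*

*Proof.* By regularity, there are a constant $c_0$ and a finite signed measure $\xi$ such that
$$\gamma(t)-\gamma(t')=c_0(t-t')+\int\big((t-b)_+-(t'-b)_+\big)\,d\xi(b).$$
For any $w,\Delta\in\mathbb R^{d+1}$,
$$\big((w+\Delta)^\top\bar x-b\big)_+-\big(w^\top\bar x-b\big)_+=\int_0^1\mathbf 1\big[(w+s\Delta)^\top\bar x>b\big]\,\Delta^\top\bar x\,ds .$$
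So the $\mu$-integral of $\gamma(w_j^\top\bar x)-\gamma(w_j^{(0)\top}\bar x)$ has absolute value at most $(|c_0|+\|\xi\|)D(\mu)\|w_j-w_j^{(0)}\|_2$. Multiply by $v_j$, sum over $j$, and use $\Psi_{W^{(0)}}=0$. ∎

For upper bounds, let $H(g)$ be the infimum of $\|\nu\|$ over finite signed measures $\nu$ on $S^{d-1}\times\mathbb R$ such that
$$g(x)=\int\mathbf 1[\theta^\top x+b>0]\,d\nu(\theta,b)\qquad\text{for all }x\in B_2 .$$
We may always clip $b$ to $[-3,3]$, and $b=3$ gives the constant function. The next lemma follows from the Sobolev embedding of [1, 14]. We include its short proof.

**Lemma 6.** *Let $E\in L^2(\mathbb R^d)$ have compact support, let $\psi$ be a kernel and let $0<r\leq1$. Then $H(E*\psi_r)\lesssim r^{-(d+1)/2}\|E\|_{L^2}$.*

*Proof.* Put $g=E*\psi_r$. Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}g_\theta(\theta^\top x)\,d\theta$, where
$$g_\theta(t)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat g(s\theta)e^{ist}s^{d-1}ds .$$
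For $|t|\leq2$ we have $g_\theta(t)=g_\theta(-2)+\int_{-2}^2\mathbf 1[t>b]g_\theta'(b)\,db$. This representation has mass $\lesssim\|g_\theta\|_{L^2}+\|g_\theta'\|_{L^2}$. By Cauchy–Schwarz in $\theta$ and Plancherel in $t$,
$$H(g)^2\lesssim\int|\hat E(\xi)|^2|\hat\psi(r\xi)|^2(1+\|\xi\|_2)^{d+1}d\xi\lesssim r^{-(d+1)}\|E\|_{L^2}^2 .\qquad∎$$

For a simplex, the power of $r$ can be replaced by a logarithm. Similar logarithms occur in the average Fourier decay of polyhedra [4].

**Lemma 7.** *For every simplex $S\subseteq Q$, kernel $\psi$ and $0<r\leq1$, we have $H(\mathbf 1_S*\psi_r)\lesssim\ell_r^{d+1}$. The constant does not depend on $S$.*

*Proof.* Almost everywhere, $\mathbf 1_S=\prod_{k=0}^d(1+\operatorname{sgn}t_k)/2$. Here the $t_k$ are affine functions with unit gradients, and $|t_k|\lesssim1$ on $B_3$. For $R\geq4$, put
$$s_R(t)=\frac1{i\pi}\int_{1/R\leq|a|\leq R}e^{iat}\frac{da}a=\frac2\pi\int_{t/R}^{tR}\frac{\sin u}u\,du .$$
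Then $|s_R(t)-\operatorname{sgn}t|\lesssim\min\{1,\ |t|/R+1/(R|t|)\}$. Fix a smooth probability density $\vartheta$ supported in $[1,2]$, and define
$$U(x)=\int\vartheta(\omega)\prod_{k=0}^d\frac{1+s_R(\omega t_k(x))}2\,d\omega .$$
The estimate on $s_R$ gives $\|U-\mathbf 1_S\|_{L^2(B_3)}\lesssim R^{-1/2}$.

Expand the product. Up to the factor $2^{-d-1}$, the term indexed by $I\subseteq\{0,\dots,d\}$ is
$$(i\pi)^{-|I|}\int_{1/R\leq|a_k|\leq R}\phi\Big(\sum_{k\in I}a_kt_k(x)\Big)\prod_{k\in I}\frac{da_k}{a_k},\qquad\text{where }\phi(z)=\int\vartheta(\omega)e^{i\omega z}d\omega .$$
Since $\phi$ is a Schwartz function, $\phi(z)=\int\mathbf 1[z>b]\phi'(b)\,db$ with $\phi'$ integrable. The argument of $\phi$ is affine in $x$. Taking real parts, we see that on $B_3$ the function $U$ is a mixture of half-space indicators of mass $\lesssim\log^{d+1}R$. Translates of half-spaces are half-spaces, so $H(U*\psi_r)\lesssim\log^{d+1}R$.

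On $B_2$ we have $\mathbf 1_S*\psi_r=U*\psi_r+E*\psi_r$ with $E=(\mathbf 1_S-U)\mathbf 1_{B_3}$. Take $R=(4/r)^{d+1}$ and apply Lemma 6 to $E$. ∎

We will use Lemmas 6 and 7 together. If $g=\sum_Sc_S\mathbf 1_S+E$ on $Q$, then
$$H(g*\psi_r)\lesssim\ell_r^{d+1}\sum_S|c_S|+r^{-(d+1)/2}\|E\|_{L^2(Q)}.\tag{5.1}$$

### 5.2 Representing Measures

In this subsection, $\gamma$ is Lipschitz and not affine.

**Definition 3.** A finite signed measure $\nu$ on $(\mathbb R^d\setminus\{0\})\times\mathbb R$ *represents* $g$ if $g(x)=\int\gamma'(a^\top x+b)\,d\nu(a,b)$ for all $x\in B_{3/2}$.

After smoothing, half-space indicators can be replaced by $\gamma'$ at the price of one logarithm. The proof uses a one-dimensional ridgelet formula [5, 24].

**Lemma 8.** *If $H(g)<\infty$ and $0<r\leq1$, then $g*\varphi_r$ is represented by a measure of mass $\lesssim\ell_rH(g)$.*

*Proof.* Since $\varphi$ is radial, the convolution of $\mathbf 1[\theta^\top x+b>0]$ with $\varphi_r$ is a smooth step of width at most $r$, evaluated at $t=\theta^\top x+b$. Only $|t|\leq5$ matters. Multiplying by a fixed cutoff, we get $h\in C_c^\infty(\mathbb R)$ with $\|h\|_{L^1}+\|h'\|_{L^1}\lesssim1$ and $\|h''\|_{L^1}\lesssim1/r$. It suffices to find $\sigma$ such that
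$$h(t)=\iint\gamma'(at+b)\sigma(a,b)\,da\,db\ \text{ for all }t,\qquad\|\sigma\|_{L^1}\lesssim\ell_r .$$

The function $\gamma'$ is bounded and not almost everywhere constant, so its distributional Fourier transform is not supported at the origin. Hence there is a real Schwartz function $\chi$ with $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int\gamma'\chi=1$. Define $\phi$ by $\hat\phi(\omega)=-\hat\chi(\omega)/(2\pi|\omega|)$, and set
$$\sigma(a,b)=\int h(s)\phi''(as+b)\,ds .$$
Integrating by parts zero, one or two times gives $\int|\sigma(a,b)|\,db\lesssim\min\{1,|a|^{-1},r^{-1}a^{-2}\}$. Thus $\|\sigma\|_{L^1}\lesssim\ell_r$.

Let $\Sigma_t(u)=\int\sigma(a,u-at)\,da$. For $\omega\neq0$,
$$\widehat{\Sigma_t}(\omega)=\widehat{\phi''}(\omega)\int\hat h(-a\omega)e^{-ia\omega t}da=\widehat{\phi''}(\omega)\frac{2\pi h(t)}{|\omega|}=h(t)\hat\chi(\omega).$$
So $\Sigma_t=h(t)\chi$, and the double integral equals $\int\gamma'\Sigma_t=h(t)$. ∎

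**Lemma 9.** *There are kernels $\psi^1,\dots,\psi^d$ such that every Lipschitz function $f$ on $Q$ is represented by a measure of mass*
$$\lesssim\ \sup_Q|f|+\sum_{r\in\{1,\frac12,\frac14,\dots\}}r\,\ell_r\sum_{k=1}^dH\big((\partial_kf)*\psi_r^k\big),$$
*provided the sum is finite.*

*Proof.* Let $\psi^k=\int_{1/2}^1(x_k\varphi)_s\,ds$. Differentiating $\int f(x-sz)\varphi(z)\,dz$ in $s$ and integrating over $[r/2,r]$ gives
$$f*(\varphi_{r/2}-\varphi_r)=r\sum_k(\partial_kf)*\psi_r^k\qquad\text{on }B_{7/4}.$$
On $B_{3/2}$ we have $f*\varphi_r*\varphi_r\to f$ as $r\to0$. Telescoping therefore yields
$$f=(f*\varphi)*\varphi+\sum_rr\sum_k\big((\partial_kf)*\psi_r^k\big)*(\varphi_{r/2}+\varphi_r)\qquad\text{on }B_{3/2}.$$
Lemma 6 gives $H(f*\varphi)\lesssim\sup_Q|f|$. Apply Lemma 8 to each term and add the measures. ∎

We now turn measures into finite networks, using a transport map as in [11].

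**Proposition 10.** *Let $\nu$ represent $g$, and let $\eta\in(0,1/2]$ and $\epsilon>0$. There is a function $g_\eta$, whose value at each $x\in B_1$ is a weighted average of the values of $g$ within distance $\eta$ of $x$, with the following property. With probability tending to one, some $W$ satisfies*
$$\kappa(W)\leq\|\nu\|+\epsilon\qquad\text{and}\qquad\sup_{B_1}|\Psi_W-g_\eta|\leq\epsilon .$$
*For the ReLU, the probability is at least $1-\delta$ once $m/\log(m/\delta)\geq C(1+\|\nu\|)^4\eta^{-4(d+1)}\epsilon^{-2}$. In particular, for every activation, $\kappa^*(g)\leq\|\nu\|$ if $g$ is continuous.*

*Proof.* We first smooth $\nu$. Let $Y$ be a $d\times(d+1)$ matrix with independent entries, uniform on $[-\eta/(2d),\eta/(2d)]$. Then $\|Y\bar x\|_2\leq\eta$ on $B_1$. Define
$$g_\eta(x)=\mathbb E\,g(x+Y\bar x)=\int\mathbb E\,\gamma'\Big(\big((a,b)+Y^\top a\big)^\top\bar x\Big)\,d\nu(a,b).$$
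For $a\neq0$, the vector $Y^\top a$ has a density. Hence $g_\eta(x)=\int\gamma'(w^\top\bar x)q(w)\,dw$ for some $q$ with $\|q\|_{L^1}\leq\|\nu\|$. Let $\tau$ be $q$ divided by the standard Gaussian density. For $w\sim N(0,I_{d+1})$,
$$g_\eta(x)=\mathbb E\big[\tau(w)\gamma'(w^\top\bar x)\big],\qquad\mathbb E|\tau(w)|\leq\|\nu\| .$$
Setting $\tau$ to zero where $|\tau|>A$ changes the first expectation by at most $\epsilon/2$ if $A$ is large. We may therefore assume $|\tau|\leq A$ for some $A\geq1$.

For the ReLU no truncation is needed. By homogeneity and clipping, we can take $\|a\|_2=1$ and $|b|\leq3$. The coordinates of $Y^\top a$ are then independent with densities $\lesssim1/\eta$, and $q$ is supported in the ball of radius $4$. So we can take $A\lesssim(1+\|\nu\|)\eta^{-(d+1)}$.

Now set $w_j=w_j^{(0)}+v_j\tau(w_j^{(0)})e_{d+1}$. Then
$$\kappa(W)=\frac2m\sum_{j\leq m/2}|\tau(w_j^{(0)})|,\qquad\Psi_W(x)=\frac2m\sum_{j\leq m/2}Z(w_j^{(0)},x),$$
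where
$$Z(w,x)=\frac{\sqrt m}2\Big[\gamma\Big(w^\top\bar x+\frac{\tau(w)}{\sqrt m}\Big)-\gamma\Big(w^\top\bar x-\frac{\tau(w)}{\sqrt m}\Big)\Big].$$
We have $|Z|\lesssim A$, and $Z$ is $O(\sqrt m\|w\|_2)$-Lipschitz in $x$. By Markov's inequality, $\Psi_W-\mathbb EZ$ is $O(\sqrt m/\delta)$-Lipschitz with probability at least $1-\delta/2$. Apply Hoeffding's inequality to $\kappa(W)$ and at each point of a $(\delta/m)$-net of $B_1$. With probability at least $1-\delta$,
$$\big|\kappa(W)-\mathbb E|\tau|\big|+\sup_{B_1}|\Psi_W-\mathbb EZ|\lesssim A\sqrt{\log(m/\delta)/m}.$$

It remains to bound the error in the mean. The functions
$$e_m(t)=\sup_{0<s\leq A/\sqrt m}\Big|\frac{\gamma(t+s)-\gamma(t-s)}{2s}-\gamma'(t)\Big|$$
are uniformly bounded and tend to zero almost everywhere. For $x\in B_1$, the density of $w^\top\bar x$ is at most $e^{-t^2/4}$. Hence
$$\sup_{B_1}\big|\mathbb EZ-\mathbb E[\tau(w)\gamma'(w^\top\bar x)]\big|\leq A\int e_m(t)e^{-t^2/4}dt\longrightarrow0 .$$
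For the ReLU, $e_m(t)\leq\mathbf 1[|t|\leq A/\sqrt m]$, so this error is at most $2A^2/\sqrt m$. The stated width follows. For the last claim, let $\eta\to0$. ∎

### 5.3 Proof of Upper Bounds

*Proof of Theorem 1.* Each $\partial_kf$ is a combination of at most $T$ indicators of simplices, with coefficients bounded by $L$. It also has $L^2(Q)$ norm $\lesssim L$. Using (5.1) with each description in turn gives
$$H\big((\partial_kf)*\psi_r^k\big)\lesssim L\min\big\{T\ell_r^{d+1},\ r^{-(d+1)/2}\big\}.$$
Put $r_0=T^{-2/(d+1)}$. By Lemma 9, $f$ is represented by a measure of mass
$$\lesssim L+LT\sum_{r\leq r_0}r\ell_r^{d+2}+L\sum_{r>r_0}r^{-(d-1)/2}\ell_r\lesssim L\,T^{\frac{d-1}{d+1}}\log^{d+2}(2T),$$
where the sums are dyadic. Apply Proposition 10 with accuracy $\epsilon/2$ and $\eta=\epsilon/(2L)$. ∎

For Theorem 3(a), we need an estimate that does not count pieces.

**Lemma 11.** *Let $f$ be convex and $1$-Lipschitz on $Q=[-2,2]^2$, and let $N\geq1$ be an integer. Each partial derivative of $f$ can be written as $\sum_Sc_S\mathbf 1_S+E$, where the $S\subseteq Q$ are triangles, $\sum_S|c_S|\lesssim N$, and $\|E\|_{L^2(Q)}\lesssim N^{-2/3}$.*

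*Proof.* By symmetry, we treat $\partial_1f$. Consider the partial Legendre transform
$$F(s,t)=\max_{|u|\leq2}\{su-f(u,t)\}.$$
It is convex in $s$ and $1$-Lipschitz in $t$. It is also concave in $t$, because partial minimization preserves convexity.

Let $J=\lceil N^{2/3}\rceil$, $h=2/J$ and $s_j=-1+jh$. Define
$$\phi_j(t)=\frac{F(s_{j+1},t)-F(s_j,t)}h,\qquad g(u,t)=-1+h\sum_{j=0}^{J-1}\mathbf 1[u>\phi_j(t)] .$$
Let $(u,t)$ be an interior point at which $f$ is differentiable, and put $p=\partial_1f(u,t)\in[-1,1]$. Then $u$ attains the maximum in $F(p,t)$, so $u$ is a subgradient of $F(\cdot,t)$ at $p$. Thus $\phi_j(t)\leq u$ if $s_{j+1}\leq p$, and $\phi_j(t)\geq u$ if $s_j\geq p$. The graphs of the $\phi_j$ are null sets. It follows that $|\partial_1f-g|\leq h$ almost everywhere.

For each $j$, split $[-2,2]$ into $O(N)$ intervals of length at most $1/N$, inside each of which the monotone function $\partial_tF(s_j,t)$ varies by at most $1/N$. Linear interpolation then approximates $F(s_j,\cdot)$ within $N^{-2}$. Substituting these interpolants gives piecewise linear functions $\tilde\phi_j$ with $O(N)$ pieces and $|\tilde\phi_j-\phi_j|\leq2/(hN^2)$.

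Define $\tilde g$ as $g$, with $\tilde\phi_j$ in place of $\phi_j$. Up to a null set, each region $\{u>\tilde\phi_j(t)\}\cap Q$ is tiled by $O(N)$ triangles. Since $hJ=2$, the function $\tilde g$ is a combination of indicators of triangles with coefficient sum $O(N)$. Moreover, $|g-\tilde g|\leq2$ and $\|g-\tilde g\|_{L^1(Q)}\lesssim1/(hN^2)$. Therefore
$$\|\partial_1f-\tilde g\|_{L^2(Q)}\lesssim h+h^{-1/2}N^{-1}\lesssim N^{-2/3}.\qquad∎$$

*Proof of Theorem 3(a).* We use the usual decomposition of a ReLU network into convex parts [25] and track the Lipschitz constants. Let $P_u$ be the path-norm of the subnetwork that ends at neuron $u$. We claim that $u$ computes $g_u-h_u$, where $g_u$ and $h_u$ are convex and $P_u$-Lipschitz.

This is clear for inputs. A pre-activation $\sum_uc_u(g_u-h_u)$ equals $g-h$, where
$$g=\sum_u\big((c_u)_+g_u+(-c_u)_+h_u\big),\qquad h=\sum_u\big((c_u)_+h_u+(-c_u)_+g_u\big).$$
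Both are convex with Lipschitz constant at most $\sum_u|c_u|P_u$. The identity $(g-h)_+=\max\{g,h\}-h$ completes the induction.

Thus $f$ is a difference of two convex $P$-Lipschitz functions, and $\sup_Q|f|\leq2P$. Apply Lemma 11 to both functions with $N=\lceil r^{-9/10}\rceil$. By (5.1),
$$H\big((\partial_kf)*\psi_r^k\big)\lesssim P\big(N\ell_r^3+r^{-3/2}N^{-2/3}\big)\lesssim P\,r^{-9/10}\ell_r^3 .$$
The dyadic sum $\sum_rr^{1/10}\ell_r^4$ converges. Lemma 9 and Proposition 10 give $\kappa^*(f)\lesssim P$. ∎

### 5.4 Proof of Lower Bounds

Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$. Both lower bounds use test measures of the form
$$d\mu=\chi(u)\,\Omega''\big(z-\beta\|u\|_2^2\big)\,du\,dz,\tag{5.2}$$
where $\beta>0$, and $\chi$ and $\Omega$ are smooth with compact support.

**Lemma 12.** *Let $p$ be affine, and put $p_z=\partial_zp$ and $\tilde p(u)=p(u,\beta\|u\|_2^2)$. Let $A=\{w^\top\bar x>0\}$. If the $z$-coordinate of $w$ is zero, then $\int_Ap\,d\mu=0$. Otherwise, the boundary of $A$ is a graph $z=\alpha^\top u+b$, and*
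$$\int_Ap\,d\mu=\pm\int\chi(u)\Big(\tilde p(u)\Omega'(s)-p_z\big(\Omega(s)-s\Omega'(s)\big)\Big)du,\tag{5.3}$$
*where $s=s_0-\beta\|u-u_0\|_2^2$, $u_0=\alpha/(2\beta)$ and $s_0=b+\beta\|u_0\|_2^2$.*

*Proof.* On every vertical line, $\Omega''$ integrates to zero against affine functions. This proves the first claim. It also shows that the two sides of a graph give opposite integrals. For the upper side, integrate by parts twice in $z$. On the boundary, $z-\beta\|u\|_2^2=s$ and $p=\tilde p+p_zs$, which gives (5.3). ∎

*Proof of Theorem 2.* Fix nonzero smooth functions $\chi,\zeta\geq0$, supported in $\{\|u\|_2\leq1/2\}$ and $[-1/4,1/4]$ respectively. For large $\lambda$, define $\mu$ by (5.2) with $\beta=1$ and $\Omega(s)=\zeta(s)\cos(\lambda s)$. Then $\mu$ is supported in $B_1$ and $\|\mu\|\lesssim\lambda^2$.

We first bound $D(\mu)$. For $\omega\neq0$, the Fourier transform of $e^{-i\omega\|u-u_0\|_2^2}$ has constant modulus $(\pi/|\omega|)^{(d-1)/2}$. Let $p=w'^\top\bar x$ with $\|w'\|_2\leq1$, and let $a$ be $\chi\tilde p$ or $p_z\chi$. Then, uniformly in $u_0$ and $w'$,
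$$\Big|\int a(u)e^{-i\omega\|u-u_0\|_2^2}du\Big|\lesssim\min\big\{\|a\|_{L^1},\ |\omega|^{-\frac{d-1}2}\|\hat a\|_{L^1}\big\}\lesssim(1+|\omega|)^{-\frac{d-1}2}.$$
Each $G\in\{\Omega,\Omega',s\Omega'\}$ satisfies $|\hat G(\omega)|\lesssim\lambda\big(1+\big||\omega|-\lambda\big|\big)^{-d-1}$. Inserting the Fourier inversion formula for $G$ into (5.3) gives
$$D(\mu)\lesssim\lambda^{1-\frac{d-1}2}.$$

Next, let $f_0(u,z)=\Theta(z-\|u\|_2^2)$, where $\Theta(s)=\operatorname{dist}\big(s,(2\pi/\lambda)\mathbb Z\big)$. Since $\Theta''=2\sum_j(-1)^j\delta_{j\pi/\lambda}$,
$$\int f_0\,d\mu=2\Big(\int\chi\Big)\sum_j\zeta(j\pi/\lambda)\gtrsim\lambda .$$
Obtain $f$ from $f_0$ by replacing each $u_k^2$ with its linear interpolant on the grid $h\mathbb Z$, where $h=c\lambda^{-1/2}$. Then $|f-f_0|\leq dc^2/\lambda$. For a small constant $c$, we still have $\int f\,d\mu\gtrsim\lambda$. Lemma 5 gives $\kappa^*(f)\gtrsim\lambda^{(d-1)/2}$.

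On $Q$, the function $f$ is $O(1)$-Lipschitz, vanishes at the origin, and is a ReLU network with two hidden layers. The grid divides $Q$ into $O(\lambda^{(d-1)/2})$ vertical boxes. The kinks of $\Theta$ cut each box into $O(\lambda)$ polytopes with at most $2d+2$ facets, and each polytope is tiled by $O(1)$ simplices. So $f$ has $O(\lambda^{(d+1)/2})$ pieces. Take $\lambda$ to be a small constant times $T^{2/(d+1)}$, and divide $f$ by a constant to make it $1$-Lipschitz. ∎

*Proof of Theorem 3(b).* It suffices to treat $d=3$. For larger $d$, use the same target and place the test measure on the span of the first three coordinates. For small $h>0$, let $\Theta(t)=\operatorname{dist}(t,h\mathbb Z)$ and
$$f(u,z)=\big(h\Theta(z)-\Theta(u_1)^2-\Theta(u_2)^2\big)_+ .$$
On $[-2,2]$, the functions $h\Theta$ and $\Theta^2$ are bounded, and their derivatives have size and total variation $O(1)$, uniformly in $h$. The same holds for their linear interpolants, which are therefore SNNs with path-norm $O(1)$. Thus $f$ is a uniform limit on $Q$ of networks of the required shape with path-norm $O(1)$.

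We will construct $\mu$ with
$$\int f\,d\mu\gtrsim1\qquad\text{and}\qquad D(\mu)\leq5h.\tag{5.4}$$
The first inequality then also holds for a network sufficiently close to $f$. After rescaling this network to path-norm at most $1$, Lemma 5 gives cost $\gtrsim1/h$. Letting $h\to0$ proves the theorem.

Let $\mathcal C=h\mathbb Z^3\cap B_{1/2}$, so $|\mathcal C|\gtrsim h^{-3}$. For $c=(c',c_3)\in\mathcal C$, put $L_c(u)=2u^\top c'/h-c_3$. These affine functions are distinct, so their values are pairwise different outside finitely many lines. Choose a smooth $\chi$ with $0\leq\chi\leq1$ and $\int\chi\gtrsim h^2$, whose compact support lies in $\{0<\|u\|_2<h/2\}$ and avoids those lines. For all small $\eta>0$, compactness gives
$$|L_c(u)-L_{\tilde c}(u)|>2\eta\qquad\text{for }c\neq\tilde c\text{ and }u\in\operatorname{supp}\chi.\tag{5.5}$$
Let $\Omega(s)=\zeta(s/\eta)$, where $\zeta$ is smooth and supported in $[-1,1]$, with $0\leq\zeta\leq1=\zeta(0)$. Define $\mu_0$ by (5.2) with $\beta=1/h$. Let $\mu$ be the sum of its translates by $c\in\mathcal C$. This measure is supported in $B_1$.

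For small $\eta$, we have $f=h\,(z-\|u\|_2^2/h)_+$ on the support of $\mu_0$. Since $f$ is periodic and $\int s_+\Omega''(s)\,ds=\Omega(0)=1$,
$$\int f\,d\mu=|\mathcal C|\,h\int\chi\gtrsim1 .$$

To bound $D(\mu)$, fix a half-space with boundary $z=\alpha^\top u+b$, and fix $p=w'^\top\bar x$ with $\|w'\|_2\leq1$. Apply Lemma 12 to the translate by $c$, in coordinates centered at $c$. Then $u_0=h\alpha/2$ does not depend on $c$, while
$$s_0=b+\|u_0\|_2^2/h+L_c(u_0).$$
Below, the constants in $O(\eta)$ may depend on $h$ and $\chi$, but not on the half-space or on $w'$.

The term $\Omega(s)-s\Omega'(s)$ in (5.3) is bounded uniformly in $\eta$. It is supported where $|s|\leq\eta$, a set of area at most $2\pi h\eta$. Its contribution is therefore $O(\eta)$.

For the other term, let $M(t)$ be the mean of $\chi\tilde p$ on the circle of radius $\sqrt{ht}$ about $u_0$. By the divergence theorem, $M'(t)$ is $h/4$ times the mean of the Laplacian of $\chi\tilde p$ over the enclosed disc. Hence $M'$ is uniformly bounded. Polar coordinates and integration by parts give
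$$\int\chi\tilde p\,\Omega'(s)\,du=\pi h\int_0^\infty\Omega'(s_0-t)M(t)\,dt=\pi h\,\Omega(s_0)\chi(u_0)\tilde p(u_0)+O(\eta).$$
The main term has absolute value at most $\sqrt2\pi h$. It vanishes unless $u_0\in\operatorname{supp}\chi$ and $|s_0|\leq\eta$. By (5.5), this happens for at most one $c$. Thus $D(\mu)\leq\sqrt2\pi h+O(\eta)$, and (5.4) holds for small $\eta$. ∎

### 5.5 Proof of Theorem 4

*Part (a).* Let $g=2\,y*\varphi_\rho$. Lemma 7 gives $H(g)\lesssim T\ell_\rho^{d+1}$. Since $\gamma'(t)=\mathbf 1[t>0]$, the function $g$ has a representing measure of this mass. If $x\in\mathcal X_\rho$, then $g=2y(x)$ within distance $\rho/2$ of $x$. Apply Proposition 10 with $\eta=\rho/2$ and $\epsilon=1$.

*Part (b).* Take $\rho=\delta/(Mn)$. With probability at least $1-\delta$, all sample points lie in $\mathcal X_\rho$. By (a), with probability at least $1-2\delta$, the constraints are feasible and every minimizer lies in
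$$\mathcal G=\{\Psi_W:\kappa(W)\leq K\},\qquad K=CT\ell_\rho^{d+1}.$$

Let $\mu=\frac1n\sum_i\sigma_i\delta_{x_i}$ with independent uniform signs $\sigma_i$. Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the sample. Applying Massart's finite class lemma to each coordinate of $\bar x$ gives $\mathbb E_\sigma D(\mu)\lesssim\sqrt{\log(2n)/n}$. By Lemma 5, the empirical Rademacher complexity satisfies $\mathfrak R(\mathcal G)\lesssim K\sqrt{\log(2n)/n}$.

Now condition on the initialization and apply the margin bound [17, Theorem 5.8]. It states that, with probability at least $1-\delta$, every function in $\mathcal G$ with margin at least $1$ on the sample has error at most $2\mathfrak R(\mathcal G)+3\sqrt{\log(2/\delta)/(2n)}$. This proves (b).

*Part (c).* The function $\Psi_W$ is $\kappa_s(W)$-Lipschitz, which gives the first bound. For the second, we use the following inequality for real $a,a',s$ with $a\neq0$:
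$$\big|(a+s)_+-a_+-(a'+s)_++a'_+\big|\leq|s|\min\{1,\ |a-a'|/|a|\}.$$
Indeed, the left side is $|s|$ times the length of the set of $t\in[0,1]$ for which $-ts$ lies between $a$ and $a'$. Suppose $|a-a'|<|a|$ and this set is nonempty. It is then an interval $[t_1,t_2]\cap[0,1]$ with $t_1\geq(1-|a-a'|/|a|)\,t_2>0$, so its length is at most $|a-a'|/|a|$.

Put $a_j=w_j^{(0)\top}\bar x$, $a_j'=w_j^{(0)\top}\bar x'$ and $\Delta_j=w_j-w_j^{(0)}$. We have $|\Delta_j^\top\bar x|\leq\sqrt2\|\Delta_j\|_2$ and $|\Delta_j^\top(\bar x-\bar x')|\leq\rho\|\Delta_j\|_2$. Let $Z_j=\rho+\sqrt2\min\{1,|a_j-a_j'|/|a_j|\}$. Since $\Psi_{W^{(0)}}=0$,
$$2\leq\Psi_W(x)-\Psi_W(x')\leq\sum_j|v_j|Z_j\|\Delta_j\|_2\leq\Big(\frac1m\sum_jZ_j^2\Big)^{1/2}\|W-W^{(0)}\|_F .$$
Given the first $d$ coordinates of $w_j^{(0)}$, the difference $a_j-a_j'$ is fixed and $a_j$ has density at most $1$. Hence $\mathbb EZ_j^2\lesssim\rho^2+\mathbb E|a_j-a_j'|\lesssim\rho$. Markov's inequality completes the proof. ∎

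## 6 Conclusion

Measuring the path-norm from a random initialization changes which functions an SNN can represent at finite cost. Every deep ReLU network becomes representable, for every non-affine Lipschitz activation. For regular activations, the worst cost for $T$ pieces is $T^{(d-1)/(d+1)}$ up to logarithms, and $d=2$ is the largest dimension in which the path-norm of the deep network controls the cost.

Several questions remain open. First, Theorems 1 and 2 differ by logarithmic factors, and we do not know whether these are needed. Second, our lower bounds require a regular activation, and an oscillating activation may have a different exponent and critical dimension. Third, we prove polynomial width only for the ReLU, with a degree that grows with $d$. Finally, our results concern the existence of networks with small $\kappa$ and their generalization. It would be useful to know when gradient methods find such networks.

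## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 2017.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[3] P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[4] L. Brandolini, L. Colzani, and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. *Arkiv för Matematik*, 1997.

[5] E. J. Candès. Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, 1999.

[6] A. Caragea, P. Petersen, and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. arXiv:2011.09363.

[7] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

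[8] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

[9] W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. arXiv:2006.05982.

[10] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[11] Z. Ji, M. Telgarsky, and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. *ICLR*, 2020.

[12] Y. Lei and Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505.

[13] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.

[14] T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.

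[15] S. McCarty. Piecewise linear functions representable with infinite width shallow ReLU neural networks. arXiv:2307.14373.

[16] A. Mishkin, A. Sahiner, and M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.

[17] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. Second edition, MIT Press, 2018.

[18] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

[19] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[20] G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

[21] R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. *Journal of Machine Learning Research*, 2021.

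[22] S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

[23] P. Savarese, I. Evron, D. Soudry, and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

[24] S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, 2017.

[25] L. Zhang, G. Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.
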